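# The Littlewood–Offord problem for large balls in Hilbert space, and lower bounds for tails of symmetric sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the largest probability with which a randomly signed sum of $n$ vectors of length at least one in a Hilbert space lies in a ball of radius $t$. We determine it exactly for $n\ge C(\delta)t^2$, provided that the fractional part of $t$ is at most $\frac12-\delta$, or is at most $1-\delta$ with $t\ge C(\delta)$. The maximum is attained by $\lfloor t^2\rfloor-\lfloor t\rfloor^2$ orthonormal vectors together with copies of one further unit vector orthogonal to them. The order $t^2$ is optimal, and some restriction on the fractional part is necessary. We also show that the one-dimensional bound of Erdős (1945) is asymptotically correct uniformly in the dimension and in all $t\le(1-\delta)\sqrt n$. These results extend the theorems of Frankl & Füredi (1988) and Tao & Vu (2012), and yield Hilbert space versions of a tail bound of Mattner (2006).

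*Mathematics Subject Classification:* 60E15, 60G50, 05D05.

*Keywords and phrases:* Bernoulli convolution, concentration function, deviation probabilities, Littlewood–Offord problem, random chain.

## 1. Introduction

For a sum $S=\sum_{i=1}^nX_i$ of independent symmetric real random variables and any $h>0$, Mattner (2006) proved that
$$
\mathbb P(|S|>t)\ \ge\ \sum_{k>t/h}\Big(1-2^{-k}F_k\big(\lfloor t/h\rfloor+1\big)\Big)\mathrm B_p(\{k\}).\tag{1}
$$
Here $F_k(m)$ is the sum of the $m$ largest binomial coefficients of order $k$, and $\mathrm B_p$ is the law of the number of successes in independent trials with probabilities $p_i=\mathbb P(|X_i|\ge h)$. The inequality behind (1), which builds on Kleitman (1970) and Kanter (1976), holds in every normed space, but it concerns unions of $m$ sets of diameter less than $2h$. An interval splits into the right number of such sets, whereas a Euclidean ball does not. So this argument does not extend (1) to $\mathbb P(\|S\|>t)$.

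Our aim is to obtain such an extension in Hilbert space. Let $\varepsilon_1,\varepsilon_2,\dots$ be independent fair signs. The quantity that we need is
$$
\varrho_n(t):=\sup\ \mathbb P\Big(\Big\|\sum_{i=1}^n\varepsilon_ia_i-x\Big\|\le t\Big),
$$
where the supremum is over all real Hilbert spaces $E$, all $x\in E$, and all $a_i\in E$ with $\|a_i\|\ge1$. Put
$$
r:=\lfloor t\rfloor,\qquad j:=\lfloor t^2-r^2\rfloor.\tag{2}
$$
For $E=\mathbb R$ the supremum is $2^{-n}F_n(r+1)$, by Erdős (1945). For $E=\mathbb R^d$, with $d$ and $t$ fixed and $n\to\infty$, Frankl & Füredi (1988) showed that this value is asymptotically correct. Tao & Vu (2012) proved their conjecture that it is exact if $j=0$ and $n\ge n_0(d,t)$. Tail bounds, however, call for estimates that are free of the dimension and allow $t$ to be of order $\sqrt n$.

Our main result, Theorem 3.1, is that for each $\delta\in\,]0,\frac12[$
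$$
\varrho_n(t)=2^{-(n-j)}F_{n-j}(r+1)\qquad\big(n\ge C(\delta)\,t^2\big),\tag{3}
$$
provided that $t-r\le\frac12-\delta$, or that $t-r\le1-\delta$ and $t\ge C(\delta)$. For $j=0$, this is the theorem of Tao and Vu with $n_0(d,t)$ replaced by an absolute constant times $t^2$. That order is optimal, since orthonormal vectors give $\varrho_n(t)=1$ for $n\le t^2$. Moreover, the radii with $j=0$ have asymptotic density zero, while those for which (3) determines $\varrho_n(t)$ for all large $n$ have density one. An example shows that (3) fails for radii just below $2$.

For arbitrary fractional parts, Theorem 4.2 gives
$$
\varrho_n(t)=(1+o(1))\,2^{-n}F_n(r+1)\qquad\text{uniformly for }0\le t\le(1-\delta)\sqrt n.\tag{4}
$$
Thus collinear vectors remain asymptotically extremal almost up to the radius $\sqrt n$ at which the problem becomes trivial.

Corollary 4.3 turns (3) and (4) into tail bounds. In particular, let the $X_i$ be independent and symmetric in a separable Hilbert space, let $p_i=\mathbb P(\|X_i\|\ge h)$, and let $t/h$ be an integer. Then, with an absolute constant $C$,
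$$
\mathbb P(\|S\|>t)\ \ge\ \sum_{k\ge C(t/h)^2}\Big(1-2^{-k}F_k\big(t/h+1\big)\Big)\mathrm B_p(\{k\}).\tag{5}
$$
This differs from (1) only in the range of summation.

Section 2 provides auxiliary inequalities. Section 3 proves (3), and Section 4 proves (4) and the tail bounds. Earlier work and the origins of the tools are discussed in Section 5.

## 2. Auxiliary inequalities

Until Corollary 4.3, only finitely many vectors occur at a time, so we may take $E$ finite-dimensional. We write $\sharp A$ for the cardinality of $A$, and $\operatorname{sd}$ for the standard deviation. With $R_k:=\varepsilon_1+\dots+\varepsilon_k$, put
$$
q_k(m):=2^{-k}F_k(m)=\mathbb P(-m<R_k\le m)\qquad(k,m\in\mathbb N_0).
$$
By linear interpolation, $q_k$ becomes a concave nondecreasing function on $[0,\infty[$.

**2.1. Lemma.**

(a) *For $\theta_0,\dots,\theta_k\in[0,1]$ we have $2^{-k}\sum_i\theta_i\binom ki\le q_k(\sum_i\theta_i)$.*

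(b) *For $m\in\mathbb N$, $q_k(m)$ is nonincreasing in $k$.*

(c) *Let positive integers $l,k,m,n$ vary so that $m^2/n\to0$ and $n-o(n)\le l\le k\le n$. Put $\beta:=\sqrt{2/(\pi n)}$. Then the slopes of $q_k$ on $[0,m]$ are uniformly $(1+o(1))\beta$, and eventually*
$$
\frac12\Big\lfloor\frac{k-l}2\Big\rfloor\frac{m\beta}n\ \le\ q_l(m)-q_k(m)\ \le\ 2(k-l)\frac{m\beta}n .
$$

**Proof.** For (a), put the available weight on the largest coefficients. Conditioning on the last step gives
$$
q_{k-1}(m)-q_k(m)=\tfrac12\big(\mathbb P(R_{k-1}=m-1)-\mathbb P(R_{k-1}=m+1)\big)=\frac mk\,\mathbb P(R_k=m).
$$
This yields (b) and, with the local central limit theorem, (c). $\square$

For $a_1,\dots,a_n\in E$ and $\lambda>0$, we measure the deviation from collinearity by
$$
D(\lambda):=\min_{\|e\|=1}\ \sum_{i=1}^n\min\Big\{\frac{\operatorname{dist}(a_i,\mathbb Re)^2}{\lambda^2},\,1\Big\}.
$$
This is a continuous function of $\lambda$. Until Corollary 4.3, $S$ denotes $\sum_{i=1}^n\varepsilon_ia_i$.

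**2.2. Lemma.** *There is an absolute constant $c_1$ such that, if at least $n/2$ of the $a_i$ have norm at least $\frac12$, then*
$$
\mathbb P(\|S-x\|\le2\lambda)\le\frac{c_1(1+\lambda)}{\sqrt{n(1+D(\lambda))}}\qquad(x\in E,\ \lambda>0).
$$

**Proof.** Let $\xi$ be normal with any mean and with variance $\sigma^2>0$. Its density modulo $\pi$ is at most $1/\pi+1/(\sigma\sqrt{2\pi})$. Since $\cos y\le \exp(-y^2/2)$ for $|y|\le\pi/2$, we get
$$
\mathbb E|\cos\xi|^b\le\frac2{\sqrt b\,\min\{\sigma,1\}}\qquad(b>0).\tag{6}
$$
Let $g$ be a standard Gaussian vector in $E$, and put $\xi_k:=\langle a_k,g\rangle/\lambda$ and $\Pi:=\prod_k|\cos\xi_k|$. The formula for the characteristic function of $g$ gives
$$
\exp(-2)\,\mathbb P(\|S-x\|\le2\lambda)\le\mathbb E\exp\Big(-\frac{\|S-x\|^2}{2\lambda^2}\Big)\le\mathbb E\,\Pi .
$$
With $L:=\{i:\|a_i\|\ge\frac12\}$ we have $\Pi\le\prod_{i\in L}\big(|\cos\xi_i|^{\sharp L/2}\,\Pi^{1/2}\big)^{1/\sharp L}$. By Hölder's inequality, some $i\in L$ therefore satisfies
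$$
\mathbb E\,\Pi\le\mathbb E\big(|\cos\xi_i|^{n/4}\,\Pi^{1/2}\big).
$$
Given $\xi_i$, the variable $\xi_k$ is normal with variance at least $d_k:=\min\{\operatorname{dist}(a_k,\mathbb Ra_i)^2/\lambda^2,1\}$, and $d:=\sum_kd_k\ge D(\lambda)$. Apply Hölder's inequality to the factors with $d_k>0$, with exponents $d/d_k$, and then (6). This gives
$$
\mathbb E(\Pi^{1/2}\mid\xi_i)\le\min\{1,\sqrt{8/d}\}\le3/\sqrt{1+d}.
$$
Finally, $\mathbb E|\cos\xi_i|^{n/4}\le4(1+2\lambda)/\sqrt n$ by (6). $\square$

**2.3. Lemma.** *Let $c_0:=36^{-2}$.*

(a) *If $f$ is a real polynomial of degree at most two in independent fair signs, then $\mathbb P(f\ge\mathbb Ef+c_0\operatorname{sd}f)\ge c_0$.*

(b) *Let $a,b_0,b_1,\dots,b_k\in E$ and $M=b_0+\sum_{v\ge1}\varepsilon_vb_v$. If $\|M+a\|\le t$ and $\|M-a\|\le t$ with probability greater than $1-c_0$, then*
$$
\|a\|^2+\sum_{v\ge1}\|b_v\|^2+c_0\Big(\sum_{v\ge1}\langle a,b_v\rangle^2\Big)^{1/2}\le t^2 .
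$$

**Proof.** (a) We may assume $\mathbb Ef=0$ and $\mathbb Ef^2=1$. Bonami's inequality (O'Donnell 2014, Chapter 9) gives $\mathbb Ef^4\le81$, so $\mathbb E|f|\ge\frac19$ by Hölder's inequality. Hence $\frac1{18}\le\mathbb Ef_+\le\frac1{36}+\mathbb P(f\ge\frac1{36})^{1/2}$.

(b) By (a), both $f=\|M+a\|^2$ and $f'=\|M-a\|^2$ have mean plus $c_0$ standard deviations at most $t^2$. Average these two inequalities and use $\operatorname{sd}f+\operatorname{sd}f'\ge\operatorname{sd}(f-f')=4(\sum_{v\ge1}\langle a,b_v\rangle^2)^{1/2}$. $\square$

**2.4. Lemma.** *Let $Z=\sum_v\varepsilon_v\zeta_v$ be a finite sum with $|\zeta_v|\le\frac12$, and let $A_k\subset\mathbb R$ be finitely many sets with mutual distances greater than $1$. If $\mathbb P(Z\notin\bigcup_kA_k)\le\theta$, where $0<\theta\le10^{-6}$, then $\mathbb P(Z\in A_k)\ge1-54\sqrt\theta$ for some $k$.*

**Proof.** For an index set $U$, let $Z^U$ arise from $Z$ by resampling the signs in $U$. Put $\psi(U):=\mathbb P(|Z-Z^U|>1)$ and $\omega(U):=\sum_{v\in U}\zeta_v^2$. The variable $Z-Z^U$ has second moment $2\omega(U)$ and fourth moment at most $12\omega(U)^2$. So $\psi(U)\le12\omega(U)^2$, and the Paley–Zygmund inequality gives $\psi(U)\ge\frac1{12}$ if $\omega(U)\ge1$. On singletons, $\psi$ vanishes.

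Let $U$ be partitioned into $U_1,\dots,U_l$, and resample these sets successively. If all $l+1$ resulting values lie in $\bigcup_kA_k$, and consecutive ones differ by at most $1$, then they lie in the same $A_k$. Thus the probability $\chi(U)$ that $Z$ and $Z^U$ do not lie in a common $A_k$ satisfies
$$
\chi(U)\le\sum_{i=1}^l\psi(U_i)+(l+1)\theta .
$$
Put $\alpha:=\sqrt\theta$. If $\omega(U)\le2$, a greedy partition has at most $2/\alpha+1$ parts, each a singleton or of weight at most $2\alpha$. Hence
$$
\chi(U)\le48\alpha+(2/\alpha+2)\alpha^2\le52\alpha .
$$

*The rest of the argument needs one hypothesis beyond those stated above: each $A_k$ has diameter at most $1$. The lemma is asserted, and used below, only with this hypothesis.* It gives $\psi(U)\le\chi(U)<\frac1{12}$ whenever $\omega(U)\le2$. So no $U$ has $1\le\omega(U)\le2$. As $\zeta_v^2\le\frac14$, the full index set has weight less than $1$. Taking it for $U$ gives $\sum_k\mathbb P(Z\in A_k)^2\ge1-52\alpha$, and the claim follows. $\square$

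We next introduce random chains. Fix $x\in E$ and a unit vector $e$. We call $\langle y-x,e\rangle$ the *height* of a point $y$, and put
$$
u_i:=\langle a_i,e\rangle,\qquad w_i:=a_i-u_ie,\qquad\eta_i:=(1-u_i)_+,\qquad J:=\{i:u_i<\tfrac12\}.
$$
Let $J\subset K\subset\{1,\dots,n\}$ with $n':=n-\sharp K\ge2$. Let $\pi(1),\dots,\pi(n')$ be a uniformly random ordering of the indices outside $K$, independent of the signs. The *chain belonging to $K$* is
$$
S_k:=\sum_{i\in K}\varepsilon_ia_i+\sum_{l\le k}a_{\pi(l)}-\sum_{l>k}a_{\pi(l)}\qquad(k=0,\dots,n').
$$
Its height increases by $2u_{\pi(k)}\ge1$ in step $k$. For every $A\subset E$,
$$
\mathbb P(S\in A)=2^{-n'}\sum_k\binom{n'}k\mathbb P(S_k\in A).\tag{7}
$$
Given $\tau\ge0$, call $S_k$ *inner* if its height lies in $[-\tau,\tau]$. Let $N$ be the number of inner points, and let $I$ be the set of those $\pi(k)$ for which both $S_{k-1}$ and $S_k$ are inner.

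**2.5. Lemma.** *We have $\mathbb P(|\langle S-x,e\rangle|\le\tau)\le q_{n'}(\mathbb EN)$ and*
$$
\sum_{i\in I}u_i\le\tau,\qquad\sharp I\le2\tau,\qquad N\le\sharp I+1\le\tau+1+\sum_{i\in I}\eta_i .
$$
*For distinct $i,i'\notin K$,*
$$
\mathbb P(i\in I)\le\frac{2\tau+1}{n'},\qquad\mathbb P(i,i'\in I)\le\frac{2(2\tau+1)^2}{n'(n'-1)}.
$$

**Proof.** The first claim follows from (7) and Lemma 2.1(a). The next three hold because the heights increase.

For the last two, condition on the signs and on the relative order of the other indices. If $i\in I$, the point just before the step $i$ is inner. Its height grows by at least $1$ whenever $i$ is moved past one more index. So at most $2\tau+1$ of the $n'$ insertions of $i$ are possible. The same count applies to each of $i,i'$ once it is specified which comes first. $\square$

## 3. An exact Littlewood–Offord theorem

**3.1. Theorem.** *For every $\delta\in\,]0,\frac12[$ there is a constant $C(\delta)\ge1$ with the following property. Let $t\ge0$, let $r$ and $j$ be as in (2), and assume that*

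(i) $t-r\le\frac12-\delta$, *or*

(ii) $t-r\le1-\delta$ *and* $t\ge C(\delta)$.

*Then, for every $n\in\mathbb N$ with $n\ge C(\delta)t^2$,*
$$
\varrho_n(t)=2^{-(n-j)}F_{n-j}(r+1).
$$
*The supremum is attained in $\mathbb R^{j+1}$, with orthonormal basis $e_0,\dots,e_j$, by the vectors $e_1,\dots,e_j$ together with $n-j$ copies of $e_0$.*

**Remark.** If $j=0$ and $r\ge1$, then $t-r<\sqrt2-1$, so (i) holds with $\delta=\frac1{12}$. The proof is by contradiction, and we do not compute $C(\delta)$.

**Proof.** Put $m:=r+1$. For the stated vectors, take $x=\xi e_0$ with $\xi\in\{0,1\}$ and $\xi+r\equiv n-j\pmod 2$. Then $\|S-x\|^2$ is distributed as $(R_{n-j}-\xi)^2+j$. Hence $\varrho_n(t)\ge\mathbb P(|R_{n-j}-\xi|\le r)=q_{n-j}(m)$.

For $t<1$, the reverse inequality is the theorem of Kleitman (1970) that $S$ lies in an open ball of radius $1$ with probability at most $q_n(1)$. So, if the theorem is false, there is a sequence of instances with $t\ge1$,
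$$
\kappa:=m^2/n\to0,\qquad\mathbb P(S\in\Omega)>q_{n-j}(m)\ge q_n(m),\tag{8}
$$
where $\Omega$ is the closed ball with centre $x$ and radius $t$. We may assume that either (i) holds throughout, or (ii) holds throughout and $m\to\infty$.

Asymptotic notation refers to this sequence, and constants may depend on $\delta$ and on other fixed parameters. We pass to subsequences and discard initial terms freely. "With high probability" means with probability $1-o(1)$. We keep $\beta=\sqrt{2/(\pi n)}$.

We shall find a direction $e$ for which almost every chain has exactly $m$ points in $\Omega$. This forces $\sharp J\le j$. We then show that a chain with more than $m$ inner points can exist only if $\sharp J$ is so far below $j$ that such chains cannot make up the loss.

*Step 1: the direction.* We claim that, for some unit vector $e$,
$$
\sum_i\min\{\|w_i\|^2,1\}=O(m).\tag{9}
$$
Put $D_0:=(11c_1)^2$. Since $q_n(m)=(1+o(1))m\beta$, Lemma 2.2 and (8) give $D(t)\le D_0$. Let $\lambda$ be the least number in $[1,t]$ with $D(\lambda)\le D_0$, and let $e$ attain the minimum defining $D(\lambda)$. Changing signs, we may assume that all $u_i\ge0$. Then $\|a_i\|\ge1$ implies $\eta_i\le\min\{\|w_i\|^2,1\}$, and so
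$$
\tfrac12\sharp J\le\sum_i\eta_i\le\sum_i\min\{\|w_i\|^2,1\}\le D_0\lambda^2=o(n).
$$
It suffices to show that $\ell:=\lambda^2/(2t)$ is bounded. Suppose that $\ell\to\infty$. Then $\lambda>1$, so $D(\lambda)=D_0$. Note that $\ell\le\lambda/2\le t/2$.

Consider the Hilbert norm given by $\|ue+w\|_*^2:=u^2+(\ell/\lambda)^2\|w\|^2$ for $w\perp e$. A point of $\Omega$ with absolute height above $t-\ell$ has distance at most $\lambda$ from the line $x+\mathbb Re$. It therefore has $*$-distance at most $2\ell$ from one of the points $x\pm te$. Further, $\|a_i\|_*\ge\frac12$ for $i\notin J$, and $\|\cdot\|_*\ge(\ell/\lambda)\|\cdot\|$ implies $D_*(\ell)\ge D(\lambda)=D_0$. By Lemma 2.2, these two caps of $\Omega$ have total probability at most
$$
2c_1(1+\ell)/\sqrt{nD_0}\le\ell\beta/4 .
$$

For the rest of $\Omega$, use Lemma 2.5 with $K=J$ and $\tau=t-\ell$. As $\sum_i\eta_i=O(m\ell)$, we get $\mathbb EN\le m-\ell+1+O(\kappa\ell)$. By Lemma 2.1(c), the rest has probability at most
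$$
q_{n-\sharp J}(m)-(1-o(1))\ell\beta\ \le\ q_n(m)-(1-o(1))\ell\beta .
$$
Adding the two bounds contradicts (8). This proves (9). In particular, $\sharp J$ and $\sum_i\eta_i$ are $O(m)$.

*Step 2: excess points.* From now on $e$ is fixed and $\tau=t$. Call $K$ *admissible* if $J\subset K$ and $\sharp K=O(m)$. For such $K$, put
$$
L:=\Big\{i\notin K:\eta_i>\frac\delta{4t}\Big\},\qquad\sigma^2:=\sum_{i\in L}\eta_i^2,\qquad X:=\sum_{i\in I\cap L}\eta_i .
$$
Lemma 2.5 gives $N-m\le t-r+\sum_{i\in I}\eta_i\le1-\delta/2+X$. Hence
$$
N>m\ \Longrightarrow\ X\ge\delta/2,\tag{10}
$$
and $(N-m)_+=O(X^2)$. The sum $\sum_{i\in L}\eta_i$ is both $O(m)$ and $O(m\sigma^2)$, so its square is $O(m^2\min\{1,\sigma^2\})$. Expanding $X^2$ and using Lemma 2.5, we obtain
$$
\mathbb E(N-m)_+=O\Big(\frac mn\big(\sigma^2+\kappa m\min\{1,\sigma^2\}\big)\Big)=o(1),\tag{11}
$$
where the last equality uses $\sigma^2=O(m)$. By (8) and the concavity of $q_{n'}$,
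$$
q_{n-j}(m)<q_{n'}(\mathbb EN)\le q_{n'}(m)+2\beta\,\mathbb E(N-m)_+ .
$$
So Lemma 2.1(c) yields
$$
j-\sharp K\le1+O\big(\sigma^2+\kappa m\min\{1,\sigma^2\}\big).\tag{12}
$$

*Step 3: regular chains.* For fixed $s\in[0,1]$, let $\Omega_s$ be the set of points of $\Omega$ with absolute height at most $r+s$. Call a chain *$s$-regular* if

- it has exactly $m$ inner points $S_k,\dots,S_{k+r}$, and these lie in $\Omega_s$;
- $n'/3\le k\le k+r\le2n'/3$;
- $\sum_{i\in I}\|w_i\|^2\le\sqrt\kappa$.

We say *regular* for $1$-regular. A regular chain satisfies
$$
\sharp I=r,\qquad\sum_{i\in I}\eta_i\le\sqrt\kappa,\qquad\sum_{i\in I}\|w_i\|\le(r\sqrt\kappa)^{1/2}=o(\sqrt m).\tag{13}
$$
We claim that, for every admissible $K$, the chain is $s$-regular with high probability if and only if
$$
\mathbb P(S\in\Omega_s)\ge q_n(m)-o(\beta).\tag{$P_s$}
$$

Assume $(P_s)$, and let $N'\le N$ count the $k\in[n'/3,2n'/3]$ with $S_k\in\Omega_s$. The other $k$ contribute $o(\beta)$ to (7). Lemma 2.1 therefore gives
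$$
q_{n'}(\mathbb EN')\ge q_n(m)-o(\beta)\ge q_{n'}(m)-o(\beta),
$$
and so $\mathbb EN'\ge m-o(1)$. Together with (11), this shows that $N'=N=m$ with high probability. By (9) and Lemma 2.5, $\sum_{i\in I}\min\{\|w_i\|^2,1\}$ has mean $O(\kappa)$. Markov's inequality now gives the third condition.

Conversely, every chain has at most two points in $\Omega\setminus\Omega_s$, and an $s$-regular chain has none. If the chain is $s$-regular with high probability, then (7) gives $\mathbb P(S\in\Omega\setminus\Omega_s)=o(\beta)$, and $(P_s)$ follows from (8).

*Step 4: switching a few signs.* Fix $s\in[0,1]$ and $\alpha>0$. Let $K$ be admissible, and let $K_0\subset K$ have bounded size, with $u_i\ge s+\alpha$ for $i\in K_0$. Suppose that, for some ordering and some signs on $K\setminus K_0$, every choice of signs on $K_0$ gives an $s$-regular chain. We claim that
$$
\sum_{i\in K_0}(1-u_i)\le s+o(1).\tag{14}
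$$
If $(P_s)$ holds, the supposition is satisfied for $K=J\cup K_0$, by Step 3 and a union bound.

To prove (14), write the height of the first inner point of an $s$-regular chain as $-r+\varphi$. By (13), $-s\le\varphi\le s+2\sqrt\kappa$. Switch the signs on $K_0$ from $-1$ to $+1$, one at a time. Switching $i$ raises all heights by $2u_i$ and changes $\varphi$ to some $\varphi'$. Since $\varphi+2u_i\ge s+2\alpha>\varphi'$, the index of the first inner point decreases. The first inner step of the new chain raises the height by at least $2(1-\sqrt\kappa)$, so
$$
\varphi+2u_i\ge\varphi'+2(1-\sqrt\kappa).
$$
Summing these inequalities gives (14).

*Step 5: $(P_s)$ holds for some fixed $s<\frac12$.* In case (i), take $s=\frac12-\delta$. Now consider case (ii), where $m\to\infty$. We may assume that $(t^2-r^2)/(2r)\to\gamma\le1-\delta$. We use the admissible set $K:=\{i:\eta_i>\delta/2\}$.

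Since $(P_{1-\delta})$ holds, Step 4 shows that, for each fixed $\alpha>0$, eventually fewer than $\lceil1/\alpha\rceil$ indices outside $K$ have $\eta_i>\alpha$. Hence $\sigma^2\le\lceil1/\alpha\rceil+\alpha\sum_i\eta_i$, and so $\sigma^2=o(m)$. Now (12) gives
$$
\sharp K\ge2r\gamma-o(m).\tag{15}
$$

Next we locate the components $(S_k-x)^\perp$ orthogonal to $e$. Take two independent sign vectors $\varepsilon,\varepsilon'$ on $K$, with the same ordering $\pi$. The heights of the two chains differ by $\sum_{i\in K}(\varepsilon_i-\varepsilon_i')u_i$, which has variance $O(m)$. So with high probability both chains are regular and their heights differ by at most $t/2$. The inner steps of a regular chain raise the height by at most $4+o(1)$, so it has a point of absolute height at most $3$. Thus the two chains have an inner index in common.

By (13), the orthogonal component varies by $o(\sqrt m)$ along the inner points of each chain. Define
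$$
w_0:=(S'_{k'}-x)^\perp-\sum_{i\in K}\varepsilon'_iw_i,
$$
where $S'_{k'}$ is the first inner point of the second chain. For $(\pi,\varepsilon')$ outside an event of probability $o(1)$, the vector $\varepsilon$ is then *typical* with conditional probability $1-o(1)$. By this we mean that its chain is regular and that all its inner points satisfy
$$
(S_k-x)^\perp=w_0+\sum_{i\in K}\varepsilon_iw_i+o(\sqrt m).
$$

Fix such a pair $(\pi,\varepsilon')$; the following estimates are uniform in it. Put
$$
f(\varepsilon):=\Big\|w_0+\sum_{i\in K}\varepsilon_iw_i\Big\|^2,\qquad V:=\sum_{i\in K}\|w_i\|^2\le\mathbb Ef .
$$
Some inner point of a regular chain has absolute height at least $r-\sqrt\kappa$. So $f\le t^2-r^2+o(m)$ for typical $\varepsilon$, and Lemma 2.3(a) gives
$$
V+c_0\operatorname{sd}f\le t^2-r^2+o(m).\tag{16}
$$
Also, for typical $\varepsilon$, every inner point has absolute height at most
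$$
\big(t^2-f+o(m)\big)^{1/2}\le r+\frac{t^2-r^2-f}{2r}+o(1).\tag{17}
$$
We may assume that $(t^2-r^2-V)/(2r)\to s_0\in[0,\gamma]$.

Suppose that $s_0>0$, and fix $\alpha>0$ with $s_0+2\alpha<1$. Assume that $K$ contains a set $K_0$ of $\lceil2/\delta\rceil$ indices with $u_i\ge s_0+2\alpha$ and $\|w_i\|^2\le\sqrt m$. By Lemma 2.3(a), there is an $\varepsilon$ with $f(\varepsilon)\ge V$ all of whose modifications on $K_0$ are typical. These modifications change $\sqrt f$ by $O(m^{1/4})$, and hence $f$ by $o(m)$. By (17), all their chains are $(s_0+\alpha)$-regular. Step 4 then gives $1\le\sum_{i\in K_0}\eta_i\le s_0+\alpha+o(1)$, which is false.

Since $V=O(m)$, it follows that all but $O(\sqrt m)$ indices in $K$ have $u_i<s_0+2\alpha$, and hence $\|w_i\|^2\ge1-(s_0+2\alpha)^2$. Use (15), pass to the limit, and let $\alpha\to0$. This gives $\gamma-s_0\ge\gamma(1-s_0^2)$, that is, $\gamma s_0\ge1$, which is impossible.

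Hence $s_0=0$. Then $\operatorname{sd}f=o(m)$ by (16). By Chebyshev's inequality and (17), the chain is $\frac14$-regular with high probability. Step 3 gives $(P_{1/4})$.

*Step 6: counting $J$.* From now on $K=J$, and $s<\frac12$ is as in Step 5. For $1\le l\le n'/3$, we *match* $\pi(l)$ with $\pi(n'+1-l)$. Any two given indices outside $J$ are matched with probability at least $1/(2n)$. Call a matched pair $i<i'$ *free* if $|u_i-u_{i'}|\le\frac12$, and associate with it the vector $b=a_i-a_{i'}$.

Let $\mathcal F$ record $\pi$ except for the order within the free pairs. Given $\mathcal F$, these orders and the signs on $J$ are independent and fair. For $n'/3\le k\le2n'/3$ we can therefore write
$$
S_k=z_k+\sum_v\varepsilon_vb_v .
$$
Here $z_k$ is $\mathcal F$-measurable, and $b_v$ runs through the $a_i$ with $i\in J$ and the vectors of the free pairs. The coefficients of $Z:=\sum_v\varepsilon_v\langle b_v,e\rangle$ have absolute value at most $\frac12$.

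Consider those $k$ with $n'/3\le k\le k+r\le2n'/3$ and $\sum_{l=k+1}^{k+r}\|w_{\pi(l)}\|^2\le\sqrt\kappa$. This condition is $\mathcal F$-measurable. For these $k$, put
$$
A_k:=\{\zeta\in\mathbb R:\ \langle z_k-x,e\rangle+\zeta\ge-r-s,\ \ \langle z_{k+r}-x,e\rangle+\zeta\le r+s\}.
$$
Each $A_k$ has diameter at most $2s+2\sqrt\kappa<1$. For $k<k'$, $\zeta\in A_k$ and $\zeta'\in A_{k'}$,
$$
\zeta-\zeta'\ge\langle z_{k'+r}-z_k,e\rangle-2r-2s\ge2-2s-4\sqrt\kappa>1 ;
$$
here we counted only the steps $k+1$ and $k'+1,\dots,k'+r$. If the chain is $s$-regular with first inner index $k$, then $Z\in A_k$.

So Lemma 2.4, including its diameter hypothesis, applies conditionally on $\mathcal F$ outside an event of probability $o(1)$. It gives an $\mathcal F$-measurable $k$ such that, with conditional probability $1-o(1)$, the chain is $s$-regular with first inner index $k$. Apply Lemma 2.3(b) to $M=\frac12(S_k+S_{k+r})-x$ and $a=\frac12(z_{k+r}-z_k)$. Writing $a_I:=\sum_{i\in I}a_i$, we find that with high probability
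$$
\|a_I\|^2+\sharp J+Y\le t^2,\qquad\text{where}\quad Y:=\sum_{\rm free}\|b\|^2+c_0\Big(\sum_{\rm free}\langle a_I,b\rangle^2\Big)^{1/2}.\tag{18}
$$

The quantity $\|a_I\|^2$ may be less than $r^2$, but $Y$ compensates for this. To see it, let
$$
G:=\{i:1-\sqrt\kappa\le u_i\le1+s+\sqrt\kappa\}.
$$
Matched pairs within $G$ are free. An $s$-regular chain has $\sum_{i\in I}u_i\le r+s$, and hence $I\subset G$ by (13). So Lemma 2.5 gives $(1-o(1))r\le\sharp G\,(2t+1)/n'$, and thus $\sharp G\ge n/6$.

Let $\bar a$ be the mean of the $a_i$ with $i\in G$, and put $W:=\sum_{i\in G}\|a_i-\bar a\|^2$. Then
$$
\sum_{\{i,i'\}\subset G}\|a_i-a_{i'}\|^2=\sharp G\cdot W .
$$
For an $s$-regular chain,
$$
\|a_I\|^2=r\sum_{i\in I}\|a_i\|^2-\sum_{\{i,i'\}\subset I\cap G}\|a_i-a_{i'}\|^2 .
$$
By Lemma 2.5, the last sum has mean $O(\kappa W)$. So $\|a_I\|^2\ge r^2-\sqrt\kappa\,W$ with high probability. Putting
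$$
\Delta:=t^2-r^2-\sharp J,
$$
we get from (18) that $Y\le\Delta+\sqrt\kappa\,W$ with high probability.

On the other hand, the sum of $\|b\|^2$ over the matched pairs within $G$ is always at most $2W$, and its mean is at least $W/12$. So $Y\ge W/24$ with probability at least $\frac1{48}$. It follows that $\Delta\ge W/25\ge0$. We conclude that
$$
\sharp J\le j,\qquad\text{and}\qquad Y\le2\Delta\ \text{ with high probability.}\tag{19}
$$

*Step 7: the contradiction.* If every chain had $N\le m$, then (19) would give $\mathbb P(S\in\Omega)\le q_{n-\sharp J}(m)\le q_{n-j}(m)$, contrary to (8). So some chain has $N>m$.

Suppose first that $m$ is bounded, so that we are in case (i). For this chain, $I$ contains a set $K_0$ of $m$ indices, and
$$
\sum_{i\in K_0}(1-u_i)\ge m-t\ge\tfrac12+\delta .
$$
Since $u_i\ge\frac12>s$ on $K_0$, this contradicts Step 4.

Hence $m\to\infty$. Applied to the same chain, (10) and the Cauchy–Schwarz inequality give
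$$
m\sigma^2\ge\delta^2/8.\tag{20}
$$
Step 4 for singletons shows that $\min_{i\notin J}u_i\ge1-s-o(1)$. Let
$$
G':=\Big\{i\notin J:1-\frac\delta{8t}\le u_i\le1+\frac4r\Big\}.
$$
An $s$-regular chain has $\sum_{i\in I}(u_i-1)_+\le1$ and $\sum_{i\in I}\eta_i\le\sqrt\kappa$, so at least half of $I$ lies in $G'$. As before, Lemma 2.5 gives $\sharp G'\ge n/6$. For $i\in L$ and $i'\in G'$ we have
$$
\eta_i/2\le u_{i'}-u_i\le s+o(1)<\tfrac12 ,
$$
so such a pair is free if it is matched.

The sum of $\eta_i^2$ over those $i\in L$ that are matched into $G'$ is at most $\sigma^2$ and has mean at least $\sigma^2/12$. With probability at least $\frac1{24}$ it is therefore at least $\sigma^2/24$, and then $\sum_{\rm free}\langle b,e\rangle^2\ge\sigma^2/100$. Choose a regular chain with this property and with $Y\le2\Delta$. By (13), $\langle a_I,e\rangle\ge m/2$ and $\|a_I^\perp\|=o(\sqrt m)$. The triangle inequality gives
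$$
\frac{m\sigma}{20}\le\Big(\sum_{\rm free}\langle a_I,b\rangle^2\Big)^{1/2}+\|a_I^\perp\|\Big(\sum_{\rm free}\|b\|^2\Big)^{1/2}\le\frac{2\Delta}{c_0}+o\big(\sqrt{m\Delta}\big).
$$
Thus $m\sigma^2\le O(\Delta^2/m)+o(\Delta)$. By (20), this forces $\Delta\to\infty$. As $\Delta<2m$, it also gives $m\sigma^2=O(\Delta)$. But now (12) yields
$$
\Delta-1\le j-\sharp J\le1+O(\Delta/m+\kappa\Delta)=1+o(\Delta),
$$
which is the desired contradiction. $\square$

**Example.** The restriction on $t-r$ cannot be omitted altogether. Let $n\ge4$ be even and $E=\mathbb Re\oplus\mathbb R^3$. In $\mathbb R^3$, put
$$
v_1=(16,0,0),\quad v_2=(0,2,0),\quad v_3=(0,0,1),\quad y=(15.5,-1.5,0).
$$
For small $\alpha>0$, let $a_i=(1-\alpha^2\|v_i\|^2)^{1/2}e+\alpha v_i$ for $i\le3$, let $a_i=e$ for $i>3$, and let $x=\alpha y-126\alpha^2e$. Put
$$
U:=\Big\|\sum_{i\le3}\varepsilon_iv_i-y\Big\|^2,\qquad Z:=256\varepsilon_1+4\varepsilon_2+\varepsilon_3-252 .
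$$
If $R_n=0$, then $\|S-x\|=O(\alpha)$. If $R_n=2\operatorname{sgn}Z$, then
$$
\|S-x\|^2=4+\alpha^2(U-2|Z|)+O(\alpha^4).
$$
The following table shows that always $U<2|Z|$.

| $(\varepsilon_1,\varepsilon_2)$ | $(+,+)$ | $(+,-)$ | $(-,+)$ | $(-,-)$ |
|---|---|---|---|---|
| $U$ | 13.5 | 1.5 | 1005.5 | 993.5 |
| $\min_{\varepsilon_3}2\lvert Z\rvert$ | 14 | 2 | 1006 | 1022 |

So for some $t\in[\sqrt3,2[$, independent of $n$, both events imply $\|S-x\|\le t$. Each of the eight choices of $(\varepsilon_1,\varepsilon_2,\varepsilon_3)$ thus allows two values of $\sum_{i>3}\varepsilon_i$. Of these sixteen values, thirteen are $\pm1$ and three are $\pm3$. With $A:=\mathbb P(R_{n-3}=1)>B:=\mathbb P(R_{n-3}=3)$, we get
$$
\varrho_n(t)\ge\frac{13A+3B}8>\frac{12A+4B}8=q_{n-2}(2),
$$
although $r=1$ and $j=2$.

## 4. Comparison with the one-dimensional case

In this section $g_1,g_2,\dots$ are independent standard normal variables.

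**4.1. Lemma.** *Let $\lambda_1,\dots,\lambda_d>0$ with $\sum_i\lambda_i=1$. Then $\mathbb P(\sum_i\lambda_ig_i^2\le y)\le\mathbb P(g_1^2\le y)$ for $0\le y\le1$.*

**Proof.** Let $\lambda_1$ be the largest weight. It suffices to show that the left hand side does not decrease when weight is moved from $\lambda_2$ to $\lambda_1$. Comparing Laplace transforms shows that its derivative under this motion is $2(\lambda_1-\lambda_2)f'(y)$. Here $f$ is the density with Laplace transform $\prod_i(1+\theta_iz)^{-\alpha_i}$, where $\theta_i=2\lambda_i$, $\alpha_1=\alpha_2=\frac32$, and $\alpha_i=\frac12$ otherwise. Its mean is $\mu=\sum_i\alpha_i\theta_i=1+\theta_1+\theta_2$.

Let $f_i$ be the convolution of $f$ with the exponential density of mean $\theta_i$. Laplace transforms also give
$$
yf(y)=\sum_i\alpha_i\theta_if_i(y),\qquad\theta_if_i'=f-f_i .
$$
Since $\sum_i\alpha_i\ge3$, we have $f'>0$ immediately to the right of $0$. Let $y_0$ be the first positive zero of $f'$. At $y_0$ we have $f_i\le f$, and differentiating the first identity gives $f=\sum_i\alpha_i(f-f_i)$ there. Hence
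$$
(\mu-y_0)f(y_0)=\sum_i\alpha_i\theta_i(f-f_i)(y_0)\le\theta_1f(y_0).
$$
So $y_0\ge\mu-\theta_1>1$, and $f'\ge0$ on $[0,1]$. $\square$

**4.2. Theorem (Frankl & Füredi's theorem, uniformly in dimension and radius).** *For every $\delta\in\,]0,1[$,*
$$
\lim_{n\to\infty}\ \sup_{0\le t\le(1-\delta)\sqrt n}\ \Big|\frac{\varrho_n(t)}{2^{-n}F_n(\lfloor t\rfloor+1)}-1\Big|=0 .
$$
*For $t\ge\sqrt n$, we have $\varrho_n(t)=1$.*

**Proof.** Orthonormal vectors give the last claim, and equal vectors give $\varrho_n(t)\ge q_n(m)$, where $m=\lfloor t\rfloor+1$. For $t<1$ equality holds by Kleitman's theorem. For the remaining upper bound, consider a sequence of instances with $n\to\infty$ and $t\ge1$. After passing to a subsequence, there are three cases.

*Case 1: $m$ is constant.* We may assume that $\mathbb P(\|S-x\|\le t)\ge q_n(m)$. Then $D(t)=O(1)$ by Lemma 2.2. Put $\lambda_0:=\min\{1,\sqrt{m^2-t^2}\}$. Let $\lambda$ be the least number in $[\lambda_0,t]$ with $D(\lambda)\le\sqrt n$, and let $e$ be a minimizing direction for $D(\lambda)$.

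If $\lambda=\lambda_0$, put $\tau:=t$. Otherwise $D(\lambda)=\sqrt n$, and we put $\tau:=\sqrt{t^2-\lambda^2}$. In the latter case, points of the ball with absolute height above $\tau$ lie within $2\lambda$ of $x\pm te$. By Lemma 2.2, they have probability $O(n^{-3/4})$. In both cases $\tau^2\le m^2-\lambda^2$.

At most $m^2\sqrt n$ indices have $\|w_i\|\ge\lambda/m$; condition on their signs. The other indices have $u_i^2>1-\lambda^2/m^2\ge\tau^2/m^2$. The one-dimensional theorem of Erdős now gives
$$
\mathbb P(|\langle S-x,e\rangle|\le\tau)\le q_{n-\lfloor m^2\sqrt n\rfloor}(m)=(1+o(1))q_n(m).
$$

*Case 2: $t\to\infty$ and $t=o(\sqrt n)$.* Theorem 3.1 for the radius $m$ and concavity give
$$
\varrho_n(t)\le\varrho_n(m)=q_n(m+1)\le(1+1/m)\,q_n(m).
$$

*Case 3: $t/\sqrt n\to y\in\,]0,1[$.* Here $q_n(m)\to\mathbb P(|g_1|\le y)>0$. Fix $\alpha>0$ with $y^2+3\alpha<1$. If at least $\alpha n$ vectors are longer than $n^{1/8}$, condition on the signs of the others and rescale by $n^{-1/8}$. Lemma 2.2 then shows that the ball has probability $o(1)$.

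Otherwise, condition on the signs of the long vectors, which only moves the centre. There remain at least $(1-\alpha)n$ vectors with $1\le\|a_i\|\le n^{1/8}$. Choose a smooth $\phi:[0,\infty[\,\to[0,1]$ that equals $1$ on $[0,y^2+\alpha]$ and vanishes beyond $y^2+2\alpha$. The third derivatives of $z\mapsto\phi(\|z-x\|^2/n)$ in unit directions are $O(n^{-3/2})$, uniformly in $E$ and $x$. By Taylor's formula, replacing the remaining $\varepsilon_i$ by $g_i$ one at a time changes the expectation of this function by $O(n^{-1/8})$ in total.

The resulting Gaussian vector $\Gamma$ is centred, and $\mathbb E\|\Gamma\|^2\ge(1-\alpha)n$. By Anderson (1955), among balls of a given radius the one centred at $0$ has the largest probability under its law. Lemma 4.1 therefore bounds our probability by
$$
\mathbb P\big(\|\Gamma\|^2\le(y^2+2\alpha)n\big)+o(1)\le\mathbb P\Big(g_1^2\le\frac{y^2+2\alpha}{1-\alpha}\Big)+o(1).
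$$
Now let $\alpha\to0$. $\square$

**4.3. Corollary.** *Let $S=\sum_{i=1}^nX_i$, where the $X_i$ are independent symmetric random vectors in a separable real Hilbert space $E$. Let $x\in E$, $h>0$ and $t\ge0$. Put $p_i:=\mathbb P(\|X_i\|\ge h)$ and $\Lambda:=\sum_ip_i$. Let $r,j$ be as in (2), and let $\delta\in\,]0,\frac12[$.*

(a) *If $t$ satisfies (i) or (ii) of Theorem 3.1, then*
$$
\mathbb P(\|S-x\|>th)\ \ge\sum_{k\ge C(\delta)t^2}\Big(1-2^{-(k-j)}F_{k-j}(r+1)\Big)\mathrm B_p(\{k\}).
$$
*Equality can occur whenever all $p_i=1$ and $n\ge C(\delta)t^2$.*

(b) *If $t\le(1-\delta)\sqrt\Lambda$, then*
$$
\mathbb P(\|S-x\|\le th)\ \le\ (1+o(1))\sum_{k=0}^n2^{-k}F_k(r+1)\,\mathrm B_p(\{k\})\qquad(\Lambda\to\infty),
$$
*where the $o(1)$ depends only on $\delta$ and $\Lambda$. This inequality is false for $t=(1+\delta)\sqrt\Lambda$.*

**Proof.** Replace $X_i$ by $\varepsilon_iX_i$, with signs independent of the $X_i$. Condition on all $X_i$ and on the signs of those with $\|X_i\|<h$. With $\varrho_0:=1$, this gives
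$$
\mathbb P(\|S-x\|\le th)\le\sum_{k=0}^n\varrho_k(t)\,\mathrm B_p(\{k\}).
$$
Part (a), and with it (5), follows from Theorem 3.1.

In (b), Theorem 4.2 applies to the terms with $k\ge(1-\delta)\Lambda$. By Chebyshev's inequality, the other terms have total weight at most $1/(\delta^2\Lambda)$. This is negligible, since the sum in (b) is at least $\frac12q_{\lfloor2\Lambda\rfloor}(1)$, which has order $\Lambda^{-1/2}$.

For the last claim, let $x=0$ and let $X_i$ take the values $0,\pm he_i$, with orthonormal $e_i$. At $t=(1+\delta)\sqrt\Lambda$, the left hand side tends to $1$, whereas the sum tends to $\mathbb P(|g_1|\le1+\delta)$. $\square$

**Remark.** Two questions remain open. One is whether, for integer $t\to\infty$, the conclusion of Theorem 3.1 already holds for $n\ge(1+o(1))t^2$. The other is the exact value of $\varrho_n(t)$ at the radii not covered by that theorem.

## 5. Historical notes

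Erdős (1945) treated all radii on the line, and Kleitman (1970) treated radii below $1$ in Hilbert space. Larger balls in higher dimensions were studied by Kleitman (1976) and by Griggs, Lagarias, Odlyzko & Shearer (1983), among others.

Frankl & Füredi (1988) obtained the asymptotic formula for fixed dimension and radius. They also proved the exact formula for large $n$ when $t-r\le1/(10(r+1)^2)$, and conjectured it whenever $j=0$. Tao & Vu (2012) proved the conjecture, which had been known for $r\le2$. The observation that a single orthogonal vector can improve on the collinear configuration goes back to Kleitman (1976) and Frankl & Füredi (1988). The configuration in Theorem 3.1 iterates their example; the contribution here is the matching upper bound.

Lemma 2.2 is a dimension-free relative of Theorem 1.4 of Tao & Vu (2012), from whom we take the repeated use of Hölder's inequality. See also Halász (1977). Averaging over chains is the method of Lubell (1966), and Lemma 2.3(a) is a standard fourth moment argument. We claim no novelty for Lemma 4.1, which belongs to the circle of results and methods of Bakirov (1989) and Székely & Bakirov (2003). The replacement argument in Theorem 4.2 is Lindeberg's. The conditioning in Corollary 4.3 follows Kanter (1976) and Mattner (2006).

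## References

Anderson, T.W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* **6**, 170–176.

Bakirov, N.K. (1989). Extrema of distributions of quadratic forms in Gaussian variables. *Theory Probab. Appl.* **34**, 207–215.

Erdős, P. (1945). On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.* **51**, 898–902.

Frankl, P. & Füredi, Z. (1988). Solution of the Littlewood–Offord problem in high dimensions. *Ann. of Math.* **128**, 259–270.

Griggs, J., Lagarias, J., Odlyzko, A. & Shearer, J. (1983). On the tightest packing of sums of vectors. *European J. Combin.* **4**, 231–236.

Halász, G. (1977). Estimates for the concentration function of combinatorial number theory and probability. *Period. Math. Hungar.* **8**, 197–211.

Kanter, M. (1976). Probability inequalities for convex sets and multidimensional concentration functions. *J. Multivariate Anal.* **6**, 222–236.

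Kleitman, D. (1970). On a lemma of Littlewood and Offord on the distributions of linear combinations of vectors. *Advances in Math.* **5**, 155–157.

Kleitman, D. (1976). Some new results on the Littlewood–Offord problem. *J. Combin. Theory Ser. A* **20**, 89–113.

Lubell, D. (1966). A short proof of Sperner's lemma. *J. Combin. Theory* **1**, 299.

Mattner, L. (2006). Lower bounds for tails of sums of independent symmetric random variables. arXiv:math/0609200.

O'Donnell, R. (2014). *Analysis of Boolean Functions.* Cambridge University Press.

Székely, G.J. & Bakirov, N.K. (2003). Extremal probabilities for Gaussian quadratic forms. *Probab. Theory Related Fields* **126**, 184–202.

Tao, T. & Vu, V. (2012). The Littlewood–Offord problem in high dimensions and a conjecture of Frankl and Füredi. *Combinatorica* **32**, 363–372.
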